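\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\begin{document}

\title{Coded Caching with Polynomial Subpacketization and
Gain $t^{1-\delta}$ for Every Cache Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a centralized caching system with $K$ users, each storing a
fraction $t/K$ of the library, where $t\in\{1,\ldots,K-1\}$. For fixed
$t\geq n+2$ and large $K$, the scheme of Song, Cai and Shi has
subpacketization $F=O(K^{n+1})$ and rate $R\sim K/(n+1)$, whereas the
Maddah-Ali--Niesen rate is about $K/(t+1)$. We show that polynomial
subpacketization can nearly close this gap. For every
$\delta\in(0,\frac12]$ there is an exponent $n$, independent of $K$
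and $t$, such that a binary linear scheme with uncoded placement
achieves $F\leq K^n$ and $R\leq K/(t+1)^{1-\delta}$. With coded
placement one can take $n=\delta^{-O(1)}$, and the rate
$(1+\epsilon)K/(t+1)$ is reached with an exponent polynomial in
$\log t$ and $1/\epsilon$. In contrast, for $t=K^{o(1)}$, placement
delivery arrays improve the gain $n+1$ of Song, Cai and Shi by at most
one, asymptotically.
\end{abstract}

\section{Introduction}

In a $(K,M,N)$ caching system, a server holds $N$ files of $F$ packets
each and broadcasts to $K$ users. Every user fills a cache of $M$
files before the demands are known. The server then sends at most $RF$
packets, from which each user must recover the file it asks for. We
call $R$ the rate, $K/R$ the \emph{gain} and $F$ the subpacketization.
Throughout, $t=KM/N$ is an integer with $1\leq t\leq K-1$.

The scheme of Maddah-Ali and Niesen \cite{MN} has uncoded placement,
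$F=\binom Kt$, and rate
\begin{equation}\label{eq-MN}
R^*=\frac{K-t}{t+1}.
\end{equation}
For $N\geq K$, every scheme with uncoded placement has $R\geq R^*$
\cite{Wan,Yu1}, and every scheme has $R\geq R^*/2.00884$ \cite{Yu2}.
For small caches this scheme therefore has gain about $t+1$, and it
pays for this gain with a subpacketization of degree $t$ in $K$.

Most schemes with smaller subpacketization are placement delivery
arrays (PDAs) \cite{Yan}, in which every missing packet is decoded from
a single XOR. Examples come from user grouping \cite{Sh16},
hypergraphs \cite{SZG}, projective geometry \cite{Chi} and, recently,
Hamming distance and linear codes \cite{Wang}. Lower bounds for PDAs
are given in \cite{Cheng25}, and linear schemes with coded placement
are studied in \cite{Cheng18}. Shanmugam, Tulino and Dimakis
\cite{Sh17} obtained $F=K$ and $R\leq K^\delta$ for large $K$, but
their scheme needs $t\geq K^{1-\epsilon}$ for a small
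$\epsilon=\epsilon(\delta)$.

Song, Cai and Shi \cite{SCS} gave a PDA with $F=O(K^{n+1})$ for every
$t\leq K-2$ and $0\leq n\leq t$. Its packets correspond to the $t$-sets
of users that contain $t-n$ cyclically consecutive users, and its
transmissions to the $(t+1)$-sets with the same property. For fixed
$t\geq n+2$ these numbers are asymptotic to $K^{n+1}/n!$ and
$K^{n+2}/(n+1)!$. The gain thus tends to $n+1$, however large $t$ is.
They asked for the tight bound on the rate under polynomial
subpacketization.

In this paper, we answer this question up to a factor $(t+1)^\delta$,
for all $t\leq K/2$ and $N\geq K$ simultaneously. We prove the
following, where the constructions are linear and each packet is one
bit.
\begin{itemize}
\item[1)] For every $\delta\in(0,\frac12]$ there is $n=n(\delta)$ such
that, for all $K$ and $t$, uncoded placement achieves
$$F\leq K^n,\qquad R\leq K/(t+1)^{1-\delta}$$
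(Theorem \ref{thm-unc}).
\item[2)] With coded placement one can take $n=\delta^{-C}$, where $C$
is an absolute constant. In particular, for $0<\epsilon\leq1$,
$$F\leq K^{(4\ln(t+1)/\epsilon)^C},\qquad R\leq(1+\epsilon)K/(t+1)$$
is achievable (Theorem \ref{thm-cod}).
\item[3)] For fixed $n$ and $t=K^{o(1)}$, every PDA with
$F=O(K^{n+1})$ has gain at most $n+2+o(1)$ (Theorem \ref{thm-pda}).
\end{itemize}
By 3), when $t=K^{o(1)}$ no PDA with polynomial subpacketization has
unbounded gain, and we know of no published scheme for $N\geq K$ that
does. The results are aimed at such small caches. They do not improve
on \cite{Sh17} when $M/N$ is constant, and their constants are very
large.

We use several known ideas. Delivery by a low-rank matrix is the
minrank method of \cite{BBJK}, and we keep track of locality in the
sense of \cite{Nat}. Our starting point is a pair of low-rank matrices
in different characteristics, of the type found in \cite{FW,BBR,Alon}
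and brought to index coding by Lubetzky and Stav \cite{LS}. Splitting a
tensor power according to its number of low-rank factors is borrowed
from work on matrix rigidity \cite{Alman}. The main new step is the
recursion of Lemma \ref{lem-poly}. It turns one matrix pair of constant
size into schemes whose gain is a fixed power of $t$, while the exponent
of $F$ stays bounded. Concatenation then raises that power to
$1-\delta$.

Section II fixes the model. Section III introduces splittings of
matrices and the basic schemes. Section IV contains the main
construction, Section V the bound for PDAs, and Section VI some open
problems.

\section{Preliminaries}

Write $[n]=\{1,\ldots,n\}$. We use the model of \cite{SCS}. The files
are vectors $W_1,\ldots,W_N\in\mathbb F_2^F$, and each cache is a
function of the files with at most $MF$ bits. Given the demands
$(d_k)$, the server broadcasts at most $RF$ bits. User $k$ must recover
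$W_{d_k}$ exactly from its cache and the broadcast. The placement is
\emph{uncoded} if each cache consists of bits of the files.

Let $\mathcal K$ be the set of users and $\mathcal F$ the set of packet
indices. A \emph{cell} is a pair $(k,f)\in\mathcal K\times\mathcal F$.
A \emph{$(K,F)$-matrix} is a square binary matrix $T$ indexed by the
cells, with entries $T[k,f;k',f']$. The tensor product of a
$(K,F)$-matrix and a $(K',F')$-matrix is a $(KK',FF')$-matrix. We write
$I_F$ for the identity regarded as a $(1,F)$-matrix. Powers of three
include $1$.

\section{Splittings of Matrices}

For a $(K,F)$-matrix $T$, let $\mathcal Z_k(T)$ be the set of all $f'$
such that $T[k,f;k',f']\neq0$ for some $f,k'$. Let $T^\Gamma$ be the
matrix with the entry $T[k,f;k',f']$ in row $(k',f)$ and column
$(k,f')$. Thus $\operatorname{rank}T^\Gamma\leq Z$ if and only if
\begin{equation}\label{eq-gamma}
T[k,f;k',f']=\sum_{z=1}^Z\psi_z(k',f)\,\phi_z(k,f')
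\end{equation}
for some functions $\psi_z,\phi_z$. Define two weights,
$$w_1(T)=\frac KF\max_k|\mathcal Z_k(T)|,\qquad
w_0(T)=\frac KF\operatorname{rank}T^\Gamma.$$
They measure the memory needed with uncoded and with coded placement,
respectively. Both are subadditive, both are multiplicative under tensor
products, and both equal $1$ on $I_F$.

Fix $\iota\in\{0,1\}$ and write $w=w_\iota$. All the lemmas below hold
for both values of $\iota$.

\begin{defn}
A \emph{$(t,g,\ell)$-splitting} of a $(K,F)$-matrix $Q$ is an identity
$Q=DE+T$ in which $w(T)\leq t$, the matrix $E$ has at most $KF/g$ rows,
and every row of $D$ has at most $\ell$ nonzero entries. Here
$t,\ell\geq0$ and $g>0$ are real, and $E$ may have no rows. A
\emph{$(K,F;t,g,\ell)$-scheme} is a $(t,g,\ell)$-splitting of the
identity $(K,F)$-matrix.
\end{defn}

We call $t$, $g$ and $\ell$ the weight, gain and locality of the
splitting. We may always pad $E$ with zero rows and $D$ with zero
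columns.

\begin{lem}\label{lem-cache}
For every $N$, a $(K,F;t,g,\ell)$-scheme gives a linear coded caching
scheme with $M/N\leq t/K$, $R\leq K/g$ and subpacketization $F$. If
$\iota=1$, the placement is uncoded.
\end{lem}
\begin{IEEEproof}
Put $\mathbf x(k,f)=W_{d_k}(f)$. The server broadcasts $E\mathbf x$.
Since $\mathbf x=DE\mathbf x+T\mathbf x$, user $k$ only needs the
entries $(k,\cdot)$ of $T\mathbf x$. If $\iota=1$, it computes them by
caching the packets $\mathcal Z_k(T)$ of every file. If $\iota=0$, it
computes them from \eqref{eq-gamma} by caching
$\sum_{f'}\phi_z(k,f')W_i(f')$ for all $z\in[Z]$ and $i\in[N]$. In both
cases it stores at most $tF/K$ bits per file.
\end{IEEEproof}

The next lemma lists the operations that we need. Part 3) treats the
transmissions of one scheme as the users of another.

\begin{lem}\label{lem-rules}
\begin{itemize}
\item[1)] If $(K,F)$-matrices $Q_i$ have $(t_i,g_i,\ell_i)$-splittings,
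then $\sum Q_i$ has a
$\left(\sum t_i,(\sum g_i^{-1})^{-1},\sum\ell_i\right)$-splitting.
\item[2)] If $Q$ has a $(t,g,\ell)$-splitting and $Y$ is any
$(K',F')$-matrix, then $Q\otimes Y$ has a $(t\,w(Y),g,\ell)$-splitting.
\item[3)] Let $Q=DE$ be a $(K,F)$-matrix, where $E$ has exactly
$S=KF/\gamma$ rows and each row of $D$ has at most $\ell_0$ nonzero
entries. If an $(S,F';t,g,\ell)$-scheme exists, then $Q\otimes I_{F'}$
has an $(\ell_0^{\,\iota}\gamma t,\gamma g,\ell_0\ell)$-splitting.
\item[4)] For a positive integer $q$, a $(qK,F;t,g,\ell)$-scheme gives
a $(K,qF;t,g,\ell)$-scheme.
\item[5)] For $K'\leq K$, a $(K,F;t,g,\ell)$-scheme gives a
$(K',F;t,gK'/K,\ell)$-scheme.
\end{itemize}
\end{lem}
\begin{IEEEproof}
For 1), place the matrices $D_i$ side by side and stack the matrices
$E_i$. For 2), use $Q\otimes Y=(D\otimes I)(E\otimes Y)+T\otimes Y$.

For 3), let $I=D'E'+T'$ be the given scheme, and let its users be the
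rows of $E$. Then
\begin{align*}
Q\otimes I_{F'}&=\big((D\otimes I)D'\big)\big(E'(E\otimes I)\big)+T'',\\
T''&=(D\otimes I)\,T'\,(E\otimes I).
\end{align*}
The first term has locality at most $\ell_0\ell$, and its right factor
has at most $SF'/g=KFF'/(\gamma g)$ rows. The entry of $T''$ in row
$(k,(f,y))$ and column $(k',(f',y'))$ is
\begin{equation}\label{eq-concat}
\sum_{s,s'}D[k,f;s]\;T'[s,y;s',y']\;E[s';k',f'].
\end{equation}

Suppose $\iota=1$. For a fixed $k$, at most $\ell_0F$ indices $s$ have
$D[k,f;s]\neq0$ for some $f$. A nonzero entry needs
$y'\in\mathcal Z_s(T')$ for one of them. Hence
$|\mathcal Z_k(T'')|\leq F\cdot\ell_0F\cdot tF'/S$, that is,
$w_1(T'')\leq\ell_0\gamma t$.

Suppose $\iota=0$. Write $T'$ as in \eqref{eq-gamma} with
$Z\leq tF'/S$. Then \eqref{eq-concat} equals
$$\sum_z\Big(\sum_{s'}\psi_z(s',y)E[s';k',f']\Big)
\Big(\sum_sD[k,f;s]\phi_z(s,y')\Big).$$
For fixed $(z,f,f')$, the summand is a function of $(k',y)$ times a
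function of $(k,y')$. So $(T'')^\Gamma$ has rank at most $F^2Z$, that
is, $w_0(T'')\leq\gamma t$.

For 4), apply 3) to the identity $(K,q)$-matrix with $D=E=I$. For 5),
delete the cells of $K-K'$ users.
\end{IEEEproof}

We next construct the basic schemes.

\begin{lem}\label{lem-base}
Let $\Lambda$ be a commutative ring, and let $p_x,q_x\in\Lambda^a$ for
$x\in[\nu]$. Let $V$ be a binary $\nu\times\nu$ matrix of rank at most
$b$, with at most $\tau$ nonzero off-diagonal entries in each row.
Suppose that $V_{xx}=1$ and $\langle p_x,q_x\rangle=1$ for all $x$, and
that
$$\langle p_x,q_y\rangle=\langle p_y,q_x\rangle=0
\quad\text{if $x\neq y$ and $V_{xy}\neq0$}.$$
If $K$ is the size of a finite $\Lambda$-module, then there is a
$(K,\nu K^{a-1};\tau,\nu/b,b)$-scheme.
\end{lem}
\begin{IEEEproof}
Let $\mathcal K$ be the module. For $\Phi\in\mathcal K^a$,
$k\in\mathcal K$ and $p,q\in\Lambda^a$, put $\Phi(p)=\sum_ip(i)\Phi(i)$
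and $kq=(q(i)k)_i\in\mathcal K^a$. Take
$$\mathcal F=\{(x,\Psi):x\in[\nu],\ \Psi\in\mathcal K^a,\
\Psi(p_x)=0\}.$$
The map $(k,(x,\Psi))\mapsto(\Psi+kq_x,x)$ is a bijection from the
cells to $\mathcal K^a\times[\nu]$, with $k$ recovered by evaluating at
$p_x$. So $F=\nu K^{a-1}$.

In the coordinates $(\Phi,x)$, let $P$ be block diagonal with one block
$V$ for each $\Phi$. Factoring $V$ gives $P=DE$, where $E$ has $bK^a$
rows and each row of $D$ has at most $b$ nonzero entries. Put $T=I-P$.
Then $T$ is a linear combination of at most $\nu\tau$ matrices
$T_{xy}$, one for each pair $x\neq y$ with $V_{xy}\neq0$. Here $T_{xy}$
has a one in row $(\Phi,x)$ and column $(\Phi,y)$ for every $\Phi$, and
zeros elsewhere. It suffices to show that $w(T_{xy})\leq1/\nu$.

By the hypothesis, each $\Phi$ is uniquely of the form
$\Omega+kq_x+k'q_y$ with $\Omega(p_x)=\Omega(p_y)=0$. So there are
$K^{a-2}$ such $\Omega$. The corresponding one of $T_{xy}$ lies in
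$$\text{row }(k,(x,\Omega+k'q_y)),\quad
\text{column }(k',(y,\Omega+kq_x)).$$
Hence $|\mathcal Z_k(T_{xy})|\leq K^{a-2}$. In $T_{xy}^\Gamma$, the row
of this entry depends only on $(\Omega,k')$ and the column only on
$(\Omega,k)$. Each $\Omega$ thus contributes a matrix of rank one, and
$\operatorname{rank}T_{xy}^\Gamma\leq K^{a-2}$. Both weights are at most
$K^{a-1}/F=1/\nu$.
\end{IEEEproof}

\begin{exam}\label{ex-MN}
Take $\Lambda=\mathbb Z$, $\nu=a=h$, unit vectors $p_x=q_x$, and the
all-one matrix $V$. For all $K,h\geq1$ we get a
$(K,hK^{h-1};h-1,h,1)$-scheme. It is the Maddah-Ali--Niesen scheme with
ordered tuples in place of sets.
\end{exam}

\begin{exam}\label{ex-E8}
This example is only an illustration. Lemmas \ref{lem-cache} and
\ref{lem-base} also hold, with the same proofs, for packets and
matrices over $\mathbb F_3$. Choose one vector $r_x$ from each of the
$120$ pairs of opposite roots of $E_8$ (compare \cite{Leung}). We have
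$r_x\cdot r_x=2$, and $r_x\cdot r_y$ is $\pm1$ for $56$ values of
$y\neq x$ and $0$ for the others. The matrix $1+r_x\cdot r_y$ has rank
at most $9$ modulo $2$, and factoring it gives
$p_x,q_x\in\mathbb F_2^9$. The matrix $V_{xy}=-r_x\cdot r_y$ has rank at
most $8$ modulo $3$. For $K$ a power of two we obtain $t=56$,
$F=120K^8$ and gain $15$. A PDA with these $t$ and $F$ has gain at most
$9+o(1)$, by Theorem \ref{thm-pda}.
\end{exam}

We need one scheme whose gain is far larger than both its exponent and
its locality. The matrices in the proof are those of \cite{FW,BBR}.

\begin{lem}\label{lem-FW}
For every $\eta\in(0,1]$ there are a power of two $A\geq2$, a power of
three $G$, and integers $\tau,b\geq1$ with
$$6Ab\leq G^{\eta/2},\qquad G^7\leq3^A,$$
such that a $(3^m,3^{(A-1)m};\tau,G^7,b)$-scheme exists for every
integer $m\geq1$.
\end{lem}
\begin{IEEEproof}
Let $\alpha$ be a large integer and $L=6^\alpha-1$. For
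$x,y\in\{0,1\}^L$ at Hamming distance $\lambda$, and for $p\in\{2,3\}$,
put
$$V^{(p)}_{xy}=\prod_{i=0}^{\alpha-1}
\left(1-\binom{\lambda}{p^i}^{p-1}\right)\in\mathbb F_p.$$
By Lucas' theorem, this is $1$ if $p^\alpha$ divides $\lambda$ and $0$
otherwise. Both matrices are symmetric with unit diagonal. Since
$\lambda<6^\alpha$, they have no common nonzero entry off the diagonal.

The number $\binom{\lambda}{j}$ is the $j$th elementary symmetric
polynomial in the quantities $x_i+y_i-2x_iy_i$, so it has degree at
most $j$ in $x$. Hence each column of $V^{(p)}$ is a polynomial in $x$
of degree less than $p^\alpha$. Both ranks are therefore at most
$b:=(L+1)^{3^\alpha}$.

Keep $\nu$ of the points, where $\nu$ is the largest power of three not
exceeding $2^L$. Factor $V^{(3)}_{xy}=\langle p_x,q_y\rangle$ in
$\mathbb F_3^b$, and apply Lemma \ref{lem-base} with $V=V^{(2)}$,
$\mathcal K=\mathbb F_3^m$ and $\tau=\nu$. This gives a
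$(3^m,\nu3^{(b-1)m};\tau,\nu/b,b)$-scheme.

Let $A$ be the least power of two with $A\geq b+L$. Then
$\nu3^{(b-1)m}$ divides $3^{(A-1)m}$, so Lemma \ref{lem-rules}.2 gives
the stated number of packets. Let $G$ be the largest power of three
with $G^7\leq\nu/b$. Then $G^7\leq3^A$. Finally, $\log G$ has order
$6^\alpha$ while $\log(6Ab)=O(\alpha3^\alpha)$, so
$6Ab\leq G^{\eta/2}$ for large $\alpha$.
\end{IEEEproof}

\section{Coded Caching With Gain $t^{1-\delta}$}

We first obtain a gain that is a fixed power of the weight, with a
bounded exponent.

\begin{lem}\label{lem-poly}
For every $\eta\in(0,1]$ there are constants $c\in(0,1)$ and
$\rho_{\min}\geq4$ with the following property. For every real
$\rho\geq\rho_{\min}$ and every power of three $K\geq3$, there is a
$(K,F;\sqrt\rho,\gamma,\gamma^\eta)$-scheme in which $F$ and $\gamma$
are powers of three and
$$KF\leq K^{1/c},\qquad \max\{9,\rho^c\}\leq\gamma\leq\sqrt\rho.$$
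\end{lem}

The proof writes a user as a string of digits and applies Lemma
\ref{lem-FW} to each digit. In the resulting expansion, a term with few
low-rank factors leaves a problem on much shorter strings. The other
terms have very small total rank, and they leave a problem on longer
strings that needs much less gain. A single budget $H$ decreases in both
cases.

\begin{IEEEproof}
Take $A,G,\tau,b$ from Lemma \ref{lem-FW}, and put
$$\beta=6Ab,\qquad \Theta=9^A+3A\tau^A+\beta G^6.$$
Note that $3A\leq\beta\leq G$. Fix an integer $J\geq1$ and a power of
two $U$. Put $u_j=UA^{j-J}$ for $0\leq j\leq J$, and $\sigma=AU/2^J$.
Since $A\geq2$,
\begin{equation}\label{eq-sigma}
Au_j\leq\sigma2^j.
\end{equation}

\emph{Claim.} Let $H$ and $j$ be integers with $0\leq H\leq4\cdot2^J$
and $0\leq j\leq J$, and put $d=2^j$. For every power of three
$K\leq3^{u_j}$ there is a
$$(K,F;\Theta^H,G^{H-4d},\beta^H)\text{-scheme}$$
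in which $F$ is a power of three and $F\leq3^{\sigma H}$.

We use induction on $H$. If $H\leq4d$, take $F=1$, $D=E=I$ and $T=0$.
So assume $H>4d$, which forces $j<J$. Put $r=Ad$. If $u_j<r$, take
$F=1$, $T=I$ and no rows in $E$. The weight is then at most
$K^2\leq9^{Ad}\leq\Theta^H$.

Now assume $u_j\geq r$. Both are powers of two, so $m=u_j/r$ is an
integer. Let $F'$ be the largest power of three with
$F'\leq3^{\sigma(H-d)}$. By Lemma \ref{lem-rules}.2, every scheme that
the induction provides for $H-d$ may be taken to have exactly $F'$
packets.

Let $I=P+T$, with $P=D_0E_0$, be the scheme of Lemma \ref{lem-FW} for
$3^m$ users. Its $r$th tensor power has $3^{u_j}$ users and $3^{Au_j}$
cells. For $\Delta\subseteq[r]$, let $P^\Delta T^{\bar\Delta}$ denote
the tensor product with $P$ in the positions of $\Delta$ and $T$ in the
others. Then $I=\sum_\Delta P^\Delta T^{\bar\Delta}$. Let $Q$ be the sum
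of the terms with $|\Delta|\geq d$. Substituting $P=I-T$ in the
remaining terms gives
\begin{equation}\label{eq-expand}
I=Q+\sum_{|\Delta|<d}c_\Delta\,I^\Delta T^{\bar\Delta},
\qquad c_\Delta\in\mathbb F_2.
\end{equation}
The right side has at most $\sum_{i\leq d}\binom ri\leq(3A)^d$ terms.
We split each of them after tensoring with $I_{F'}$.

1) \emph{The term $Q$.} Group its summands by the $d$ smallest elements
of $\Delta$. This writes $Q$ as a sum of $\binom rd\leq(3A)^d$ matrices
$P^\Delta\otimes Y_\Delta$ with $|\Delta|=d$, where $Y_\Delta$ acts on
the other positions. Each of them factors as
$(D_0^\Delta\otimes I)(E_0^\Delta\otimes Y_\Delta)$. The right factor
has at most $3^{Au_j}G^{-7d}$ rows, and each row of the left factor has
at most $b^d$ nonzero entries. Since $3A\leq G$, padding gives $Q=DE$,
where $E$ has exactly
$$S=3^{Au_j}G^{-6d}$$
rows and each row of $D$ has at most $(3Ab)^d$ nonzero entries. Here $S$
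is a power of three, because $G^{6d}\leq3^{Ad}\leq3^{Au_j}$. Also
$S\leq3^{u_{j+1}}$. The claim for $(H-d,j+1)$ gives an
$(S,F';\Theta^{H-d},G^{H-9d},\beta^{H-d})$-scheme. By Lemma
\ref{lem-rules}.3 with $\gamma=G^{6d}$, the matrix $Q\otimes I_{F'}$ has
a splitting with parameters
$$\big((3AbG^6)^d\Theta^{H-d},\ G^{H-3d},\ (3Ab)^d\beta^{H-d}\big).$$

2) \emph{The terms with $|\Delta|<d$.} If $\Delta\neq\emptyset$, then
$j\geq1$ and $m|\Delta|\leq md=u_{j-1}$. The claim for $(H-d,j-1)$ gives
a $(3^{m|\Delta|},F';\Theta^{H-d},G^{H-3d},\beta^{H-d})$-scheme. Tensor
it with the identity on the packet indices of the positions in $\Delta$,
and with $T$ in the other positions. By Lemma \ref{lem-rules}.2, the
matrix $I^\Delta T^{\bar\Delta}\otimes I_{F'}$ has a splitting with
parameters
$$\big(\tau^{Ad}\Theta^{H-d},\ G^{H-3d},\ \beta^{H-d}\big).$$
The same holds for $\Delta=\emptyset$, because that term itself has
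weight at most $\tau^{Ad}$.

Add these splittings by Lemma \ref{lem-rules}.1. The gain is at least
$G^{H-3d}/(3A)^d\geq G^{H-4d}$. The weight is at most
$$\big((3AbG^6)^d+(3A\tau^A)^d\big)\Theta^{H-d}\leq\Theta^H,$$
and the locality is at most $2(3Ab)^d\beta^{H-d}\leq\beta^H$. We have a
scheme for $3^{u_j}$ users with $3^{Au_j}F'$ cells, and
$3^{Au_j}F'\leq3^{\sigma H}$ by \eqref{eq-sigma}. Lemma
\ref{lem-rules}.4 turns it into a scheme for $K$ users with the same
number of cells. This proves the claim.

Now let $K=3^u$ with $u\geq1$. Choose $U$ so that $u_{J-1}=U/A$ is the
power of two in $[u,2u)$. Apply the claim with $j=J-1$ and
$H=4\cdot2^J$. The gain is $\gamma_J=G^{2^{J+1}}$. The weight is
$\gamma_J^{C_0}$, where $C_0=2\log_G\Theta\geq1$. The locality is
$\beta^H\leq\gamma_J^\eta$. Moreover,
$$F\leq3^{4AU}\leq K^{8A^2}$$
for every $J$.

Put $\rho_{\min}=\gamma_1^{2C_0}$. Given $\rho\geq\rho_{\min}$, take the
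largest $J$ with $\gamma_J^{C_0}\leq\sqrt\rho$. Since
$\gamma_{J+1}=\gamma_J^2$, we have $\gamma_J>\rho^{1/(4C_0)}$. The lemma
follows with $\gamma=\gamma_J$ and $1/c=\max\{4C_0,8A^2+1\}$.
\end{IEEEproof}

The schemes of Lemma \ref{lem-poly} waste memory. Under concatenation,
however, the weights add while the gains multiply, so the waste of an
early layer is negligible in the end.

\textbf{Construction 1}: Fix $\eta\in(0,1]$, with $c$ and $\rho_{\min}$
as in Lemma \ref{lem-poly}. Let $1\leq t\leq K-1$, and choose a
threshold $\rho^*\geq\rho_{\min}$. Let $K^+$ be the power of three in
$[K,3K)$. We build $(K^+,F_i;t_i,g_i,g_i^\eta)$-schemes
$I=D_iE_i+T_i$, in which $F_i$ and $g_i$ are powers of three. Put
$\rho_i=t/g_i^{1+\iota\eta}$.
\begin{itemize}
\item[(i)] (Start) Take $F_0=g_0=1$, $t_0=0$, $D_0=E_0=I$ and $T_0=0$.
\item[(ii)] (Layers) While $\rho_i\geq\rho^*$, pad $E_i$ to
$S_i=K^+F_i/g_i$ rows. Take the scheme of Lemma \ref{lem-poly} for
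$S_i$ users and $\rho=\rho_i$, with $F'$ packets and gain $\gamma$. Use
it to split $D_iE_i\otimes I_{F'}$ by Lemma \ref{lem-rules}.3, and add
$T_i\otimes I_{F'}$. This is the next scheme, with $F_{i+1}=F_iF'$ and
$g_{i+1}=g_i\gamma$.
\item[(iii)] (End) At the first $s$ with $\rho_s<\rho^*$, delete
$K^+-K$ users by Lemma \ref{lem-rules}.5.
\end{itemize}
In (ii) we have $g_i\leq t/\rho_i\leq K^+/4$. So $S_i\geq3$ is a power
of three, as Lemma \ref{lem-poly} requires, and
$g_{i+1}\leq g_i\sqrt{\rho_i}\leq t$.

\begin{lem}\label{lem-layers}
Let $0<\delta\leq\frac12$ and
$\rho^*\geq\max\{\rho_{\min},t^{\delta/4}\}$. Construction 1 gives a
scheme for $K$ users with weight at most $2t/\sqrt{\rho^*}$ and gain
$$g\geq\tfrac13\,(t/\rho^*)^{1/(1+\iota\eta)}.$$
Its subpacketization $F$ and the number $S=KF/g$ are integers not
exceeding $K^{n_0}$, where $n_0=3(1/c)^{1+c^{-1}\ln(4/\delta)}$.
\end{lem}
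\begin{IEEEproof}
By Lemmas \ref{lem-rules}.3 and \ref{lem-poly}, one layer gives
\begin{align*}
t_{i+1}&=t_i+g_i^{1+\iota\eta}\sqrt{\rho_i}=t_i+t/\sqrt{\rho_i},\\
\rho_{i+1}&\leq\rho_i/\gamma\leq\min\{\rho_i/9,\ \rho_i^{1-c}\},\\
K^+F_{i+1}&=g_iS_iF'\leq g_iS_i^{1/c}\leq(K^+F_i)^{1/c}.
\end{align*}
So the process stops. Summing a geometric series gives
$t_s\leq2t/\sqrt{\rho^*}$.

If $s\geq1$, then $t>1$ and
$t^{\delta/4}\leq\rho_{s-1}\leq t^{(1-c)^{s-1}}$. Hence
$s\leq1+c^{-1}\ln(4/\delta)$. Since $K^+\leq K^3$, we get
$K^+F_s\leq K^{n_0}$.

Finally, $g=g_sK/K^+\geq g_s/3$, and $\rho_s<\rho^*$ gives the bound on
$g$. The number $S=K^+F_s/g_s$ is an integer, because $g_s\leq K^+$ and
both are powers of three.
\end{IEEEproof}

\begin{thm}\label{thm-unc}
For every $\delta\in(0,\frac12]$ there is $n=n(\delta)$ such that every
$(K,M,N)$ caching system with $t=KM/N\in[K-1]$ has a binary linear
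scheme with uncoded placement and
$$F\leq K^n,\qquad R\leq\frac K{(t+1)^{1-\delta}}.$$
\end{thm}
\begin{IEEEproof}
Take $\iota=1$ and $\eta=\delta/4$. Choose $t_\delta$ so that every
$t\geq t_\delta$ satisfies $t^{\delta/4}\geq\rho_{\min}$ and
$t^{1-\delta/2}\geq3(t+1)^{1-\delta}$. If $t<t_\delta$, use the
Maddah-Ali--Niesen scheme, which has $F\leq K^{t_\delta}$.

Otherwise apply Lemma \ref{lem-layers} with $\rho^*=t^{\delta/4}\geq4$.
The weight is at most $t$, and $F\leq K^{n_0}$. Since
$(1-\delta/4)/(1+\delta/4)\geq1-\delta/2$, the gain is at least
$\frac13t^{1-\delta/2}\geq(t+1)^{1-\delta}$. Now apply Lemma
\ref{lem-cache}.
\end{IEEEproof}

With coded placement, locality costs no memory. The constant $c$ can
then be absolute, and a last layer from Example \ref{ex-MN} recovers
almost all of the remaining gain.

\begin{thm}\label{thm-cod}
There is an absolute constant $C$ such that every $(K,M,N)$ caching
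system with $t=KM/N\in[K-1]$ has binary linear schemes, with coded
placement allowed, as follows.
\begin{itemize}
\item[1)] For every $\delta\in(0,\frac12]$,
$$F\leq K^{\delta^{-C}},\qquad R\leq\frac K{(t+1)^{1-\delta}}.$$
\item[2)] For every $\epsilon\in(0,1]$,
$$F\leq K^{(4\ln(t+1)/\epsilon)^C},\qquad
R\leq(1+\epsilon)\frac K{t+1}.$$
\end{itemize}
\end{thm}
\begin{IEEEproof}
1) Take $\iota=0$ and $\eta=1$. Then $c$ and $\rho_{\min}$ are absolute
constants, so $n_0=\delta^{-O(1)}$. Put
$B=\max\{\rho_{\min},64/\delta^2\}$. If $t<B$, use the
Maddah-Ali--Niesen scheme, which has $F\leq K^B$.

Otherwise apply Lemma \ref{lem-layers} with
$\rho^*=\max\{B,t^{\delta/2}\}$. The weight is at most $\delta t/4$, and
$g\geq t/(3\rho^*)$.

If $\rho^*=t^{\delta/2}$, then $t^{\delta/2}\geq6$, and so
$g\geq2t^{1-\delta}\geq(t+1)^{1-\delta}$, as required.

If $\rho^*=B$, put
$$h=\lfloor(1-\delta/4)t/g\rfloor+1\leq3B+1.$$
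Add one more layer as in step (ii), this time using the
$(S,hS^{h-1};h-1,h,1)$-scheme of Example \ref{ex-MN}. The weight is now
at most $\delta t/4+g(h-1)\leq t$. Since $t\geq4/\delta$, the gain is
$$gh\geq(1-\delta/4)t\geq(1-\delta/2)(t+1)\geq(t+1)^{1-\delta},$$
where the last step uses $(t+1)^{-\delta}\leq e^{-\delta}\leq1-\delta/2$.
The subpacketization is $FhS^{h-1}\leq K^{(n_0+1)h}$.

In every case the exponent of $K$ is $\delta^{-O(1)}$, and Lemma
\ref{lem-cache} applies.

2) Apply 1) with $\delta=\epsilon/(4\ln(t+1))\leq\frac12$. Then
$(t+1)^\delta=e^{\epsilon/4}\leq1+\epsilon$.
\end{IEEEproof}

We can compare these schemes with the known lower bound and with
\eqref{eq-MN}.
\begin{itemize}
\item[1)] Let $N\geq K$ and $t\leq K/2$, and let $R_n$ be the least rate
of any scheme with $F\leq K^n$. By \cite{Yu2} and Theorem \ref{thm-cod},
for all $n\geq2^C$,
$$\frac K{4.02\,(t+1)}\leq R_n\leq\frac K{(t+1)^{1-n^{-1/C}}}.$$
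So the exponent of $t+1$ in Theorems \ref{thm-unc} and \ref{thm-cod}.1
cannot be raised above $1$.
\item[2)] Let $t\to\infty$ with $t=o(K)$, and take $\epsilon=1/\ln t$ in
Theorem \ref{thm-cod}.2. Then $R\leq(1+o(1))R^*$ with
$F\leq K^{(\log t)^{O(1)}}$, in place of $\binom Kt$.
\end{itemize}

\section{A Lower Bound for Placement Delivery Arrays}

In a PDA \cite{Yan}, every user caches the same set of $tF/K$ packet
indices from all the files. The cells $(k,f)$ for which $k$ does not
cache $f$ are partitioned into $RF$ classes, with one XOR sent for each
class. If $(k,f)$ and $(k',f')$ are distinct cells of one class, then
$k$ caches $f'$ and $k'$ caches $f$. In particular, $k\neq k'$.

\begin{thm}\label{thm-pda}
For every integer $g\geq1$ and every $\theta\in(0,1)$, a PDA satisfies
$$gR\geq(1-\theta)K-t-F^{1/g}(t/\theta)^{g+1}.$$
In particular, if $n\geq0$ is a fixed integer, $t=K^{o(1)}$ and
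$F=O(K^{n+1})$, then $R\geq(1-o(1))K/(n+2)$ as $K\to\infty$.
\end{thm}
\begin{IEEEproof}
Call a packet \emph{light} if at most $t/\theta$ users cache it. At most
$\theta F$ packets are not light. So at least $((1-\theta)K-t)F$ cells
are uncached and have a light packet. Within each class, divide these
cells into groups of $g+1$, leaving at most $g$ over. If $Y$ is the
total number of groups, then
\begin{equation}\label{eq-groups}
(g+1)Y\geq\big((1-\theta)K-t-gR\big)F.
\end{equation}

For an ordered $g$-tuple $\mathbf u$ of distinct users, let
$\mu(\mathbf u)$ be the number of light packets cached by all of them.
Let $N_\lambda$ be the number of $\mathbf u$ with
$\mu(\mathbf u)\geq\lambda$. Then
$\sum_{\lambda\geq1}N_\lambda\leq F(t/\theta)^g$.

For an ordered $(g+1)$-tuple $\mathbf v$ of distinct users, let
$\kappa(\mathbf v)$ be the number of groups whose users are those of
$\mathbf v$. Such a group is determined by the packet of any one of its
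users, and the other $g$ users cache that packet. Hence
$\kappa(\mathbf v)\leq\mu(\mathbf u)$ whenever $\mathbf u$ is obtained
by deleting one coordinate of $\mathbf v$.

The Loomis--Whitney inequality \cite{LW} states that the $g$th power of
the size of a finite set of $(g+1)$-tuples is at most the product of the
sizes of its $g+1$ coordinate-deleting projections. So at most
$N_\lambda^{1+1/g}$ tuples $\mathbf v$ have
$\kappa(\mathbf v)\geq\lambda$. Therefore
$$(g+1)!\,Y=\sum_{\mathbf v}\kappa(\mathbf v)
\leq\sum_{\lambda\geq1}N_\lambda^{1+1/g}
\leq F^{1+1/g}(t/\theta)^{g+1}.$$
Together with \eqref{eq-groups}, this proves the inequality. For the
last statement, take $g=n+2$, let $K\to\infty$, and then let
$\theta\to0$.
\end{IEEEproof}

For fixed $t\geq n+1$, the Maddah-Ali--Niesen scheme with parameter
$n+1$ attains this bound. Theorem \ref{thm-pda} also shows that, for
fixed $t$, a PDA with the rate of Theorem \ref{thm-cod}.2 needs
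$F=\Omega(K^g)$ for every integer $g<(t+1)/(1+\epsilon)$.

\section{Conclusions}

For small caches, PDAs can add only one unit to the gain obtained in
\cite{SCS}. Linear delivery raises the gain to $(t+1)^{1-\delta}$ for
every cache size, with an exponent of subpacketization that depends only
on $\delta$. We have not determined whether an exponent independent of
$t$ can give rate $O(K/t)$. Nor have we determined whether Theorem
\ref{thm-cod}.2 holds with uncoded placement.

\end{document}
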